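# LTE-U Against Multiple WiFi Entrants: A Corrected Theorem with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Berry studied a licensed incumbent that adopts LTE-U while competing with several WiFi entrants. Their main theorem asserts, for concave demand and convex congestion, that the incumbent's revenue, price and customer mass rise, while the entrants' mass and the total mass fall. We show that the theorem is false in this generality. The revenue inequality always holds and has a one-line proof, but each of the other four can fail. For monomial congestion and any differentiable concave demand, we obtain the three mass inequalities from two sign comparisons in a single equation. The price inequality follows if demand is also affine. We also give short proofs that LTE-U raises social welfare when unlicensed bandwidth is small (for monomial congestion and differentiable demand), and lowers it when that bandwidth is large (for any convex congestion and a duty cycle below one).

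## I. Introduction

LTE-U lets a wireless service provider (SP) add part of an unlicensed band to its licensed spectrum for a fraction of the time. This relieves congestion for its own customers and worsens it for WiFi users. Since SPs react by changing prices, the effect on the market is not obvious.

We work in the model of Wang and Berry [1], with one incumbent and at least two entrants. We take their central comparison, [1, Theorem IV.1], as the main theorem. For concave decreasing inverse demand and convex increasing congestion, it states that LTE-U

- (a) raises the incumbent's revenue,
- (b) raises the incumbent's customer mass,
- (c) lowers the entrants' customer mass,
- (d) lowers the total customer mass, and
- (e) raises the incumbent's price.

A companion result, [1, Theorem IV.4], states that social welfare rises when unlicensed bandwidth is small and falls when it is large.

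We do not prove the main theorem at its stated strength, because it is false at that strength: each of (b)–(e) has a counterexample. We prove (a) in full generality. We prove (b)–(d) for monomial congestion and differentiable concave demand, and (e) when demand is moreover affine. These hypotheses cover the linear model used for the numerical results of [1]. The welfare gain at small bandwidth is also false in general, and we prove it under the hypotheses used for (b)–(d). For the welfare loss at large bandwidth, we add only that the duty cycle is below one.

The proofs rest on two observations. First, the incumbent can always keep its old customer mass. This gives (a) without locating the new equilibrium, and it replaces the linearization of equilibria in the welfare analysis of [1]. Second, under monomial congestion the optimality condition can be written in two ways whose factors are all monotone. One gives (d) and the other gives (b). No equilibrium is solved for or differentiated in these proofs.

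Several ingredients come from related work. Nguyen et al. [2] showed that competition drives the unlicensed price to zero, and we include their undercutting argument. Subramanian, Honig and Berry [3] use the unlicensed traffic as the incumbent's decision variable, as we do after rescaling. They also solve the fully linear model in closed form. In that case (a)–(e) can be read from their formulas or from [1, Proposition VI.1]. Equivalent bandwidths appear in [1] for linear congestion, and in [4, Theorem 10] for monomial congestion in a bundling model. The mechanism behind (a) is related to raising rivals' costs [5]. We know of no other proof or correction of the main theorem.

Section II sets up the model, Section III states the positive results, Section IV gives the counterexamples, and Section V concludes. All proofs are in the appendices, and none relies on a result of [1].

## II. System Model

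The incumbent owns licensed bandwidth $B>0$, and $N\ge2$ entrants share unlicensed bandwidth $W>0$. Under LTE-U the incumbent occupies a fraction $\beta\in(0,1)$ of the unlicensed band for a fraction $\alpha\in(0,1]$ of the time. Subscript $0$ denotes the market without LTE-U and subscript $1$ the market with it. We omit the subscript in statements that apply to both.

The congestion function $g:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $g(0)=0$. Suppose the incumbent serves mass $x$ and the entrants together serve mass $w$. Their customers then bear the congestion costs $\ell_i(x)$ and $u_i(w)$, where

$$\ell_0(x)=g\Big(\frac xB\Big),\qquad \ell_1(x)=\alpha g\Big(\frac{x}{B+\beta W}\Big)+(1-\alpha)g\Big(\frac xB\Big),$$

$$u_0(w)=g\Big(\frac wW\Big),\qquad u_1(w)=\alpha g\Big(\frac{w}{(1-\beta)W}\Big)+(1-\alpha)g\Big(\frac wW\Big).$$

At positive arguments, $\ell_1<\ell_0$ and $u_1>u_0$.

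The inverse demand $P$ is continuous, concave and strictly decreasing on $[0,A]$, where $A>0$ and $P(A)=0$. The demand $D=P^{-1}$ is then concave and strictly decreasing on $[0,P(0)]$.

Each SP announces a nonnegative price. Write $Q=x+w$ for the total mass and $d=P(Q)$ for the delivered price. Customers satisfy the Wardrop conditions [6]: each SP's price plus congestion is at least $d$, with equality if the SP has customers. In an equilibrium, no SP can raise its revenue by changing its price. The incumbent's equilibrium price is $p$ and its revenue is $\pi=px$.

Customer surplus is

$$CS=\int_0^Q\big(P(z)-d\big)\,dz=\int_d^{P(0)}D(y)\,dy,$$

and social welfare $SW$ is $CS$ plus the revenue of all SPs. We do not assume uniqueness of equilibria. Each comparison below holds between any equilibrium without LTE-U and any equilibrium with it.

## III. Competition with Fixed $\alpha$ and $\beta$

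### A. Revenue, customer mass & price

We first reduce the game to one variable. Let

$$X_i(d)=D(d)-u_i^{-1}(d)$$

be the demand left for the incumbent when the entrants charge zero.

**Lemma III.1.** *An equilibrium exists. In every equilibrium the entrants' customers pay zero, the quantities $p,x,w$ are positive, and $d$ maximizes $X(d)\,[d-\ell(X(d))]$ subject to $X(d)\ge0$. Moreover, for $y\in[0,P(0)]$,*

$$\pi\ \ge\ \xi\,[y-\ell(\xi)]\qquad\text{whenever }0<\xi\le X(y).\tag{1}$$

Appendix A gives the proof. The corrected main theorem is as follows.

**Theorem III.1.** *With one incumbent and at least two entrants:*

1. *For all $g$ and $P$ as in Section II, $\pi_1>\pi_0$.*
2. *If $g(t)=ct^k$ with $c>0$ and real $k\ge1$, and $P$ is differentiable, then $x_1>x_0$, $w_1<w_0$ and $Q_1<Q_0$. In particular, $CS_1<CS_0$.*
3. *If, in addition, $P$ is affine, then $p_1>p_0$.*

Appendix B gives the proof. With monomial congestion, LTE-U acts as a transfer of bandwidth in which the incumbent gains no more than the entrants lose. Such a transfer raises both the delivered price and the incumbent's mass. The announced price needs a further hypothesis because the added customers also add congestion.

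### B. Social welfare

Under the hypotheses of part 2, revenue and customer surplus move in opposite directions. The next result says which effect prevails at the two extremes of $W$.

**Theorem III.2.** *Fix $B,\alpha,\beta,g$ and $P$.*

1. *If $g(t)=ct^k$ with $c>0$ and $k\ge1$, and $P$ is differentiable, then $SW_1>SW_0$ for all sufficiently small $W>0$.*
2. *If $\alpha<1$, then for all $g$ and $P$ as in Section II, $SW_1<SW_0$ for all sufficiently large $W$.*

Appendix C gives the proof. For small $W$, the congestion saving on the incumbent's existing customers is of order $W$, while the loss to WiFi customers is of smaller order. For large $W$, LTE-U raises the delivered price by at least a fixed factor, and the incumbent serves too few customers to recover that loss.

## IV. Numerical Results

We now give four markets that satisfy the assumptions of [1]. All values are exact.

*Example 1.* Let $g(t)=t$, $\alpha=\beta=\frac12$, $B=18$, $W=9$ and $D(d)=\min\{120-3d,\ 270-24d\}$.

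The other three use $g(t)=\max\{t,\ 9t-8\}$ and $\alpha=\beta=\frac14$.

*Example 2.* Let $D(d)=64-3d$ and $W=45$, with $B$ sufficiently large.

*Example 3.* Let $D(d)=94-13d$ and $W=45$, with $B$ sufficiently large.

*Example 4.* Let $D(d)=\frac43-d$ and $B=2$.

**Proposition IV.1.** *Claim (e) fails in Example 1. Claims (b) and (c) fail in Example 2. Claims (d) and (e) fail in Example 3. In Example 4, $SW_1<SW_0$ for all sufficiently small $W>0$. These failures persist when the corners of $D$ and $g$ are smoothed.*

Appendix D gives the proof, and Table I lists the equilibria.

**Table I.** Equilibria in Examples 1–3. Entries for Examples 2 and 3 are limits as $B\to\infty$. Bold entries contradict [1, Theorem IV.1].

| Example | LTE-U | $p$ | $x$ | $w$ | $Q$ | $\pi$ |
|---|---|---|---|---|---|---|
| 1 | no | 5 | 36 | 63 | 99 | 180 |
| 1 | yes | **4.5** | 54 | 43.2 | 97.2 | 243 |
| 2 | no | 2/3 | 32 | 30 | 62 | 64/3 |
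| 2 | yes | 4/3 | **20** | **40** | 60 | 80/3 |
| 3 | no | 1.5 | 27 | 47.5 | 74.5 | 40.5 |
| 3 | yes | **1.4** | 35 | 40.8 | **75.8** | 49 |

The examples also locate the gaps in the original arguments. Appendix C of [1] compares first-order conditions without controlling the factor $\partial Q/\partial x$. That factor depends on the slope of the entrants' congestion, which LTE-U raises in Example 2 and lowers in Example 3. The price step in the same appendix overlooks the congestion caused by the incumbent's new customers, which drives Example 1. Appendix F of [1] holds the entrants' mass fixed while the incumbent optimizes, and so omits the effect behind Example 4.

## V. Conclusion

Against multiple entrants, LTE-U always raises the incumbent's revenue. This is the only one of the five inequalities in [1, Theorem IV.1] that holds under the hypotheses stated there. Monomial congestion with differentiable demand restores the three mass inequalities, and affine demand then restores the price inequality. Neither the monomial nor the affine hypothesis can simply be dropped, although we do not claim that they are the weakest possible.

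## Appendix A: Proof of Lemma III.1

Let $r$ be the lowest entrant price. Only entrants charging $r$ can have customers, and the Wardrop conditions read

$$x=\ell^{-1}\big((d-p)^+\big),\qquad w=u^{-1}\big((d-r)^+\big),\qquad x+w=D(d).$$

By monotonicity they determine $(d,x,w)$ uniquely and continuously from $(p,r)$, with $d>0$.

Suppose $r>0$ in an equilibrium. If $w>0$, some entrant earns at most $rw/2$, and a slight undercut would earn it nearly $rw$. If $w=0$, an entrant could earn positive revenue at any price in $(0,d)$. Indeed, if it still had no customers, $d$ would be unchanged and would exceed its price, contrary to the formula for $w$. Hence $r=0$. Conversely, when all entrants charge zero, none gains by deviating.

With $r=0$, a price that sells a positive mass yields $x=X(d)$ and revenue $\Pi(d)=X(d)[d-\ell(X(d))]$. The function $X$ decreases continuously from $X(0)=A$ to zero at some $\bar d<P(0)$. Every $d\in[0,\bar d]$ with $\Pi(d)>0$ is induced by the price $d-\ell(X(d))$.

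Since $\Pi$ is continuous and is positive just below $\bar d$, it has a positive maximum. Its maximizers are the incumbent's best responses, so an equilibrium exists. Each maximizer lies in $(0,\bar d)$ and has $p,x,w>0$.

Finally, if $0<\xi\le X(y)$, then $X(y')=\xi$ for some $y'\ge y$. Thus $\pi\ge\Pi(y')\ge\xi[y-\ell(\xi)]$. ∎

## Appendix B: Proof of Theorem III.1

**Part 1.** Since $u_1\ge u_0$, we have $X_1(d_0)\ge x_0$. So (1) gives

$$\pi_1\ge x_0[d_0-\ell_1(x_0)]>x_0[d_0-\ell_0(x_0)]=\pi_0 .$$

**Part 2.** Rescale prices so that $c=1$. Then $\ell_i(x)=(x/B_i)^k$ and $u_i(w)=(w/W_i)^k$, where $B_0=B$, $W_0=W$ and

$$B_1^{-k}=\alpha(B+\beta W)^{-k}+(1-\alpha)B^{-k},\qquad W_1^{-k}=\alpha(W-\beta W)^{-k}+(1-\alpha)W^{-k}.$$

Convexity of $t^{-k}$ gives $B_1\le B+\alpha\beta W$ and $W_1\le W-\alpha\beta W$. Clearly $B_1>B$, so

$$0<B_1-B_0\le W_0-W_1.\tag{2}$$

Put $s=d^{1/k}$ and $q(s)=D(s^k)$. The function $q$ is concave and decreasing, so $\sigma=-q'$ is nonnegative and nondecreasing. (The derivative exists because $P'<0$ on $(0,A)$.)

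In market $i$ we have $w=W_is$ and $x=q(s)-W_is$, and the incumbent chooses $s$ to maximize $xs^k-x^{k+1}/B_i^k$. The maximum is interior. With $\theta=x/(B_is)$, setting the derivative to zero gives

$$\big[1-(k+1)\theta^k\big]\,\big[W_i+\sigma(s)\big]=kB_i\theta.\tag{3}$$

Multiplying by $s$ turns this into

$$\big[1-(k+1)\theta^k\big]\,\big[q(s)+s\sigma(s)-x\big]=kx.\tag{4}$$

The right sides and the second brackets are positive. Hence the first bracket is positive, and $\theta<1$.

*The total mass falls.* Suppose $s_1\le s_0$. Since $B_i\theta_i+W_i=q(s_i)/s_i$ and $q(s)/s$ is decreasing, (2) gives

$$B_1\theta_1-B_0\theta_0\ \ge\ W_0-W_1\ \ge\ B_1-B_0\ >\ (B_1-B_0)\theta_0 .$$

Hence $\theta_1>\theta_0$. In passing from market $0$ to market $1$, both brackets in (3) then fall while the right side rises, a contradiction. So $s_1>s_0$, which gives $d_1>d_0$, $Q_1<Q_0$ and $CS_1<CS_0$.

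*The incumbent's mass rises.* Suppose $x_1\le x_0$. Then $\theta_1<\theta_0$, because $B_1s_1>B_0s_0$. The quantity $q(s)+s\sigma(s)$ is the vertical intercept of the tangent to $q$ at $s$, so by concavity it is nondecreasing. Thus in (4) the first bracket rises, the second does not fall, and the right side does not rise, a contradiction. So $x_1>x_0$, and then $w_1=Q_1-x_1<w_0$.

**Part 3.** We have $p=d(1-\theta^k)$ and $s\sigma(s)=kd\,|D'(d)|$. Eliminating $\theta^k$ by (4) gives

$$p=\frac{k}{k+1}\left(d+\frac{x}{w/d+k|D'(d)|}\right).$$

If $P$ is affine, then $|D'|$ is constant. By Part 2, $d$ and $x$ rise and $w$ falls, so $p$ rises. ∎

## Appendix C: Proof of Theorem III.2

The entrants earn nothing, so

$$SW_1-SW_0=\pi_1-\pi_0-\int_{d_0}^{d_1}D(y)\,dy.\tag{5}$$

**Part 1.** By Theorem III.1, $x_0<x_1=X_1(d_1)$. So (1) gives $\pi_1\ge x_0[d_1-\ell_1(x_0)]$. The integral in (5) is at most $(x_0+w_0)(d_1-d_0)$. Therefore

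$$SW_1-SW_0\ \ge\ x_0\big[\ell_0(x_0)-\ell_1(x_0)\big]-w_0(d_1-d_0).\tag{6}$$

Let $W\to0$. Then $w_0\le Wg^{-1}(P(0))=O(W)$. Since $Q_1>x_0$, we also have

$$0<d_1-d_0<P(x_0)-P(x_0+w_0)\to0$$

by uniform continuity of $P$. So the subtracted term in (6) is $o(W)$.

By convexity and $g(0)=0$, the first term in (6) is at least

$$\frac{\alpha\beta W}{B+\beta W}\;x_0\,g(x_0/B).$$

It remains to bound $x_0$ away from zero. Fix $y=P(0)/2$ and $\xi\in(0,D(y))$ with $g(\xi/B)<y$. For small $W$ we have $X_0(y)\ge\xi$, so (1) gives $P(0)x_0\ge\pi_0\ge\xi[y-g(\xi/B)]$. This bound is positive and independent of $W$. Hence (6) is positive for small $W$.

**Part 2.** Let $W\to\infty$. Then $d_i=u_i(w_i)\le u_1(A)\to0$, so $Q_i\to A$. Also $(1-\alpha)g(x_i/B)\le\ell_i(x_i)\le d_i$, so $x_i\to0$ and $w_i\to A$.

Put $\mu=1-\alpha+\alpha/(1-\beta)>1$ and fix $\lambda\in(1,\mu)$. For large $W$ we have $\mu w_1\ge\lambda w_0$, and convexity gives

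$$d_1=u_1(w_1)\ge g(\mu w_1/W)\ge g(\lambda w_0/W)\ge\lambda d_0 .$$

So the integral in (5) is at least $(1-1/\lambda)Q_1d_1$, whereas $\pi_1-\pi_0\le x_1d_1$. Since $x_1/Q_1\to0$, (5) is eventually negative. ∎

## Appendix D: Proof of Proposition IV.1

Suppose first that $X(d)=a-\tau d$ and $\ell(x)=x/b$. Revenue is then the parabola $x[(a-x)/\tau-x/b]$, whose unique peak has

$$x=\frac{ab}{2(b+\tau)},\qquad p=\frac{a}{2\tau},\qquad d=p+\frac xb,\qquad \pi=\frac{a^2}{4\tau}\cdot\frac{b}{b+\tau}.\tag{7}$$

**Example 1.** Here $\ell_0(x)=x/18$, $u_0(w)=w/9$, $\ell_1(x)=x/20$ and $u_1(w)=w/6$. Hence

$$X_0(d)\le120-12d,\qquad X_1(d)\le270-30d.$$

In each market, revenue is therefore bounded above by the corresponding parabola. By (7) the peaks are at $(x,p,d)=(36,5,7)$ and $(54,4.5,7.2)$. The corner of $D$ is at $50/7\in(7,7.2)$, so each bound is attained at its peak, and these peaks are the equilibria. Rounding off the corner inside $(7,7.2)$ only lowers $D$ there, so the same argument applies to the smoothed demand.

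**Setup for Examples 2–4.** Direct inversion gives

$$u_0^{-1}(d)=W\min\Big\{d,\ \frac{d+8}{9}\Big\},\qquad u_1^{-1}(d)=W\min\Big\{\frac{12d}{13},\ \frac{4d+8}{15},\ \frac{4d+32}{39}\Big\}.$$

For $B\ge A$ we have $\ell_i(x)=x/b_i$ on $[0,A]$, where $b_0=B$ and $1/b_1=\alpha/(B+\beta W)+(1-\alpha)/B$.

Write $D(d)=A-md$. Each line $e+fd$ in the formula for $u_i^{-1}$ gives a pair $(a,\tau)=(A-e,\ m+f)$, and $X_i$ is the maximum of the lines $a-\tau d$. Revenue as a function of $x$ is therefore the maximum of the corresponding parabolas. The equilibrium is the highest of the peaks (7).

**Examples 2 and 3.** For large $B$, the highest peak belongs to the pair with the largest $a^2/\tau$. That pair is unique in each case and is shown in bold.

| Example | Pairs without LTE-U | Pairs with LTE-U |
|---|---|---|
| 2 | **(64, 48)**, (24, 8) | (64, 579/13), **(40, 15)**, (352/13, 99/13) |
| 3 | (94, 58), **(54, 18)** | (94, 709/13), **(70, 25)**, (742/13, 229/13) |

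As $B\to\infty$, (7) gives $x\to a/2$ and $p,d\to a/(2\tau)$. Together with $Q=D(d)$ and $w=Q-x$, this yields Table I. The reversed inequalities are strict in the limit, so they hold for all large finite $B$.

Fix such a $B$. A sufficiently small convex smoothing of $g$ changes revenue uniformly little. The maximizers, which were unique, then move little, and the strict inequalities persist.

**Example 4.** As $W\to0$, every peak tends to $x=Q=\frac49$, $p=\frac23$, $d=\frac89$. The winning line must attain the minimum in $u_i^{-1}$ at the equilibrium value of $d$. For small $W$ it is therefore $(e,f)=(0,W)$ without LTE-U and $(e,f)=(8W/15,\ 4W/15)$ with it.

Here $SW=px+Q^2/2$ and $Q=\frac43-p-x/b$. The two welfare functions agree at $W=0$. With primes denoting derivatives in $W$ at $0$, (7) gives

$$SW'=\Big(p-\frac xb\Big)x'+\frac{x^2}{b^2}\,b'=\frac{16}{81}\Big(-\frac34e'-\frac13f'+\frac5{12}b'\Big).$$

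Without LTE-U, $(e',f',b')=(0,1,0)$ and the last bracket equals $-\frac13$. With LTE-U, $(e',f',b')=(\frac8{15},\frac4{15},\frac1{16})$ and it equals $-\frac{22}{45}+\frac5{192}<-\frac13$. Hence $SW_1<SW_0$ for all small $W>0$.

Finally, at $d=\frac89$ the arguments of $g$ in $u_0$ and $u_1$ are $\frac89$, $\frac{104}{135}$ and $\frac{416}{405}$, none of which equals $1$. Smoothing $g$ close to $1$ therefore changes neither $u_i^{-1}$ near $\frac89$ nor $\ell_i$ on $[0,A]$. Revenue still converges uniformly to $x(\frac43-\frac32x)$ as $W\to0$, so equilibria still have $d\to\frac89$. They are thus unchanged for small $W$. ∎
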